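# THE VALUE OF RANDOM BITS FOR CHANGE POINT MONITORING IN A MULTI-ARMED BANDIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bandit algorithms based on change detection commonly explore on a deterministic schedule. The cost of this determinism is found for $K$ arms, $T$ time steps and $M$ well-separated stationary segments, when every change moves at least one of $h$ unknown "sentinel" arms. For constant gaps and change amplitudes, the minimax regret of deterministic policies is

$$\Theta\Big(\sqrt{(KM^{1-1/h}+hM)\,T}\Big).$$

Each random bit then divides the regret by $\sqrt2$, until it reaches $\Theta(\sqrt{h(K+M)T})$. This trade-off is exact up to constant factors in the regret and $O(\log\log M)$ bits.

## References Cited

1. Cao, Wen, Kveton, U.S. Patent 10,878,451 B2, 2020.
2. Cao, Wen, Kveton, Xie, "Nearly Optimal Adaptive Procedure with Change Detection for Piecewise-Stationary Bandit", AISTATS, 2019.
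3. Besson, Kaufmann, Maillard, Seznec, "Efficient Change-Point Detection for Tackling Piecewise-Stationary Bandits", JMLR, 2022.
4. Li, Hsieh, Huang, "Diminishing Exploration", arXiv:2410.05734.
5. Huang, Gerogiannis, Bose, Veeravalli, "Detection Augmented Bandit Procedures for Piecewise Stationary MABs", arXiv:2501.01291.
6. Zhou, Wang, Varshney, Lim, "A Near-Optimal Change-Detection Based Algorithm for Piecewise-Stationary Combinatorial Semi-Bandits", arXiv:1908.10402.
7. Garivier, Moulines, "On Upper-Confidence Bound Policies for Non-Stationary Bandit Problems", arXiv:0805.3415.
8. Wei, Hong, Lu, "Tracking the Best Expert in Non-stationary Stochastic Environments", NeurIPS, 2016.
9. Komiyama, Fouché, Honda, "Finite-time Analysis of Globally Nonstationary Multi-Armed Bandits", arXiv:2107.11419.
10. Levy, Touitou, Rosenberg, "Nonstationary Multi-Armed Bandits with Heterogeneous Arm Classes", arXiv:2611.37460.
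11. Azizi et al., "Non-stationary Bandits and Meta-Learning with a Small Set of Optimal Arms", arXiv:2202.13001.
12. Fotakis et al., "The Online Min-Sum Set Cover Problem", arXiv:2003.02161.
13. Auer, Cesa-Bianchi, Fischer, "Finite-time Analysis of the Multiarmed Bandit Problem", Machine Learning, 2002.
14. Banerjee, Veeravalli, "Data-Efficient Quickest Change Detection in Minimax Settings", IEEE Trans. Inf. Theory, 2013.
15. Gordon, Kuperberg, Patashnik, "New Constructions for Covering Designs", J. Combin. Designs, 1995.
16. Littlestone, "Learning Quickly When Irrelevant Attributes Abound", Machine Learning, 1988.
17. Brönnimann, Goodrich, "Almost Optimal Set Covers in Finite VC-Dimension", Discrete Comput. Geom., 1995.
18. Radhakrishnan, Ta-Shma, "Bounds for Dispersers, Extractors, and Depth-Two Superconcentrators", SIAM J. Discrete Math., 2000.

## BACKGROUND

A recommendation system facing changing preferences has to keep showing items that it believes to be inferior, since any of them may have improved. Monitored UCB (M-UCB) [1, 2] does so by cycling through all arms and restarting when a test raises an alarm. Its regret is $O(\sqrt{MKT\log T})$. Later procedures refine the test and the exploration rate [3, 4, 5], but keep both the deterministic cycle and the factor $\sqrt{MKT}$. That rate is optimal without further structure [6], so nothing appears to be lost by not randomizing.

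The detectability condition of M-UCB has been printed in two forms. In [2], and in the prose of [1], each change moves some arm. In the formula of Assumption 6.1(b) of [1] the quantifiers are exchanged, so that some one arm moves at each change. These are the two ends of a scale on which $h$ unknown arms together witness every change. On this scale it becomes useful to learn where to look. The question addressed here is whether a deterministic schedule can do this as well as a random one and, if not, how much randomness is needed.

Other kinds of structure have been studied. Forced exploration is unnecessary when all arms move together [9]. A known partition of the arms helps when changes are concentrated in small classes [10]. The closest model is [11], in which a small set contains an optimal arm of every segment. A sentinel, by contrast, need never be optimal, and the other arms may move arbitrarily. Online min-sum set cover [12] concerns orderings that hit arriving sets early, but there the search begins at a known time. None of these works determines the regret under the present condition.

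## SUMMARY

The minimax regret of deterministic policies is determined up to constants for every $h$. Policies with $b$ random bits are then covered by a single algorithm and a nearly matching lower bound. For $M=K$, the orders of the minimax regret divided by $\sqrt T$ are as follows.

| Sentinels $h$ | $1$ | $2$ | $3$ | $\lceil\log K\rceil$ | $K$ |
|---|---|---|---|---|---|
| Deterministic | $K^{1/2}$ | $K^{3/4}$ | $K^{5/6}$ | $K$ | $K$ |
| Unlimited randomness | $K^{1/2}$ | $K^{1/2}$ | $K^{1/2}$ | $\sqrt{K\log K}$ | $K$ |

The guarantees of [1–5] are at least of order $K$ in every column. Determinism is free under both printed forms of the assumption, but costs a polynomial factor between them.

## BRIEF DESCRIPTION OF THE DRAWINGS

FIG. 1 lists the change detector. FIG. 2 lists the bandit algorithm.

## DETAILED DESCRIPTION

### Overview

Against a predictable schedule, the environment can move every arm except the next $u$ to be examined. This is forbidden only if those $u$ arms include all $h$ sentinels. The schedule therefore has to work through a covering design, that is, a family of $u$-sets such that every $h$-set lies in one of them. This takes at least $(K/u)^h$ changes, which suggests a delay of $u\approx KM^{-1/h}$ examinations per change. With $N$ possible seeds, the $u$ arms are shared among $N$ schedules and the delay falls by a factor $N$.

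The algorithm realizes this using standard tools: covering designs formed from unions of groups [15], weight doubling [16, 17], and a probabilistic construction of the disperser type [18]. Its detector stops sampling once the data look unchanged, as in [14]. The lower bound starts from the hidden-window argument of [7, 8].

### Term Examples

A "policy with $b$ random bits" draws a seed $\omega$ uniformly from $N=2^b$ values. Its actions are a function of the seed and the past observations. It is "deterministic" if $b=0$.

Logarithms are natural unless marked, and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants that may vary between lines.

### Piecewise-Stationary Bandit

Rewards are independent and lie in $[0,1]$. Their distributions are fixed in advance and are constant on each segment $(\nu_{i-1},\nu_i]$. Arm $k$ has mean $\mu^i_k$ and gap $\Delta^i_k=\max_j\mu^i_j-\mu^i_k$ on segment $i$. The regret $\mathcal R(T)$ is the expected sum of the gaps of the arms played. Throughout, $K\ge2$, $M\ge3$, $T\ge 3$, $1\le h\le\min(K,M)$ and $0<\delta\le1$.

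**Assumption 1.** (a) There are at most $M$ segments, each of length at least $L$. (b) There is a set $H$ of at most $h$ arms such that at every change point $\nu_i$, some $k\in H$ has $|\mu^{i+1}_k-\mu^i_k|\ge\delta$.

The policy knows $K,M,T,h,\delta$ and the integer $L$. It does not know $H$.

### Sequential Change Point Detection

Set $w_0=\lceil64/\delta^2\rceil$ and $w=w_0\lceil\log 2T\rceil$. A *probe* compares one arm with a stored estimate $z$.

```
Algorithm 1  PROBE(k, z)
1: for j = 1, ..., w/w0 do
2:     Pull arm k another w0 times.
3:     if the mean of these j*w0 rewards is within δ/4 of z
           then Return False
4: Return True (alarm)
```
*FIG. 1*

**Lemma 1.** Suppose the probed rewards are i.i.d. with mean $\mu$.

(i) If $|\mu-z|\le\delta/8$, the alarm probability is at most $1/(2T^2)$ and the expected number of pulls is at most $2w_0$.

(ii) If $|\mu-z|\ge3\delta/8$, the alarm probability is at least $1/2$.

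The seed is used only to select a row of a fixed table. Given a sequence, a starting position and a set $U$, toss a fair coin at each entry that lies in $U$. The *waiting time* $Y$ is the number of entries read up to and including the first head.

**Lemma 2.** For all $n,N\ge1$ there are $N$ sequences over $[2n]$, each of period $n$, such that for every nonempty $U\subseteq[2n]$ and every starting position,

$$\mathbb E\min(Y,n)\le \frac{60n}{|U|}+24\kappa\log\kappa,\qquad \kappa=\lceil n/N\rceil .$$

The expectation is over the coins and a uniform choice of sequence.

### Sentinel-UCB Algorithm

Time is cut in advance into *slots* of $g\ge w$ steps. A *schedule* names at most one arm for each slot.

```
Algorithm 2  Sentinel-UCB
1: Draw the seed ω.
2: for phase i = 1, 2, ... do
3:     Survey: pull each arm k exactly w times; let z[i,k] be its mean.
4:     if i > 1 then update the schedule with the set
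           S[i-1] = { k : |z[i,k] - z[i-1,k]| ≥ 3δ/4 }.
5:     Start a new copy of UCB1, which sees only its own pulls.
6:     repeat
7:         if a slot begins and the schedule names an arm k
               then run PROBE(k, z[i,k])
8:         else let UCB1 play one step
9:     until a probe returns True
```
*FIG. 2*

**Schedule for $h=1$.** In phase $i$, cycle through $V_i=S_1\cap\dots\cap S_{i-1}$, where $V_1=[K]$. If this set is empty, cycle through all arms.

**Schedule for $h\ge2$.** Add dummy arms, whose probes are skipped, to reach $K'=h2^{\bar\ell}<2K$ arms. Put

$$A=e(1+3hb)^{1/h}.$$

Let $\ell^*$ be the largest $\ell\in\{0,\dots,\bar\ell\}$ with $(A2^\ell)^h\le M$, or $0$ if there is none. The schedule has levels $\ell=0,\dots,\ell^*$.

*Blocks.* Level $\ell$ splits the arms into $h2^\ell$ equal groups. A *block* is a union of $h$ groups, so it has $u_\ell=K'2^{-\ell}$ arms. The blocks are kept in a fixed cyclic order, and one of them is current. At least one block contains $H$.

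*Cells.* The current block is split into $n_\ell=\min(u_\ell,hN)$ *cells* of $m_\ell=u_\ell/n_\ell$ arms each. Every cell has a weight, initially $1$. Write $p_\ell(S)$ for the fraction of the total weight carried by cells that meet $S$.

*Update with a set $S$.* Let $Q_\ell=\lfloor3h\log(n_\ell/h)\rfloor$. Each level repeats the following while $p_\ell(S)<1/(4h)$.

- If the current block has had fewer than $Q_\ell$ doublings, double the weights of all cells that meet $S$. This counts as one doubling.
- Otherwise, move to the next block, with unit weights, and end this level's update.

*Slots.* Let $P_0=2$. For $\ell\ge1$, let $P_\ell$ be the least power of two that is at least $4(\ell^*-\ell+1)^2$. Since $\sum_\ell1/P_\ell\le1$, Kraft's inequality provides disjoint residue classes, one modulo each $P_\ell$. Level $\ell$ owns the slots in its class and gives them alternately to two streams.

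- The *cyclic stream* cycles through the current block.
- The *table stream* uses a list of $2n_\ell$ cells, in which a cell of weight fraction $p$ appears at least $\lceil n_\ell p\rceil$ times. It reads sequence $\omega$ from Lemma 2, with $n=n_\ell$. Each entry selects a cell from the list, and the arms of that cell fill the stream's next $m_\ell$ slots.

Both streams advance with the slot number, even during surveys. Their positions therefore do not depend on the seed.

For $b=0$ the update is simple: a level moves to its next block exactly when $S$ misses the current one.

### Regret Bound

Define

$$W_\pm=h(K+M)+\Lambda_\pm\frac{KM^{1-1/h}}{N},$$

$$\Lambda_+=(1+b)^{1/h}\min\{N,\log 2h\},\qquad \Lambda_-=\min\Big\{N,\log\Big(e+\frac h{\log M}\Big)\Big\}.$$

By [13, Theorem 1], the regret of UCB1 over $T$ steps with the distributions of segment $i$ is at most

$$\tilde C_i=8\sum_{k:\Delta^i_k>0}\frac{\log T}{\Delta^i_k}+\Big(1+\frac{\pi^2}3\Big)\sum_k\Delta^i_k .$$

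**Theorem 1.** Let $g\ge w$, and let Assumption 1 hold with $L\ge34gK\log T$. Then Algorithm 2 satisfies

$$\mathcal R(T)\le\underbrace{\sum_i\tilde C_i}_{(a)}+\underbrace{2w_0\lceil T/g\rceil}_{(b)}+\underbrace{Cg\min\{W_+,MK\}}_{(c)}+\underbrace{MKw+2}_{(d)}.$$

In particular, for $g=\max\{w,\lfloor\delta^{-1}\sqrt{T/W_+}\rfloor\}$,

$$\mathcal R(T)\le\sum_i\tilde C_i+C\big(\delta^{-1}\sqrt{W_+T}+MKw\big).$$

Term (a) pays for learning within segments, (b) for probing, (c) for detection delays, and (d) for surveys and failures. As in [1], the condition on $L$ asks that a segment last for logarithmically many exploration cycles. No condition on the gaps is needed.

**Theorem 2.** Let $\delta\le1/2$ and $\max(K,4)\le L\le T/(2M)$. For every policy with $b$ random bits there is an instance satisfying Assumption 1, with all positive gaps at least $1/4$, on which

$$\mathcal R(T)\ge c\sqrt{W_-T}.$$

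With unlimited randomness, the same holds with $h(K+M)$ in place of $W_-$.

Let $\mathcal R^*_b$ be the minimax regret with $b$ random bits over instances that satisfy Assumption 1 with $\delta=1/4$ and have all positive gaps at least $1/4$.

**Corollary 1.** There is an absolute constant $C_0$ such that the following hold whenever $C_0K\sqrt{T/M}\log T\le L\le T/(2M)$.

(i) $\mathcal R^*_0=\Theta\big(\sqrt{(KM^{1-1/h}+hM)T}\big)$.

(ii) Let $V\ge h(K+M)$ and $b_0=\max\{0,\log_2(KM^{1-1/h}/V)\}$. For regret $O(\sqrt{VT})$, it is necessary to have $b_0-O(1)$ random bits, and sufficient to have $\lceil b_0+2\log_2\log 2M\rceil$.

(iii) If $h\ge\log^2M$, then for every $b$,

$$\mathcal R^*_b=\Theta\Big(\sqrt{\big(h(K+M)+KM\min\{1,2^{-b}\log 2h\}\big)T}\Big).$$

**Remark 1.** The results have three limitations.

- Theorem 2 uses noiseless rewards, which the model of [1] allows. It makes no claim for classes in which a policy can always extract random bits from reward noise.
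- For small $h$ and large $b$, a gap remains between the two theorems. At $h=2$ it is a factor $O((1+b)^{1/4})$.
- The table in Lemma 2 is not explicit. For $b=0$ it is not needed, since the proof then works with the cyclic streams alone.

### Proof of Theorem 1

**Proof of Lemma 1.** By Hoeffding's inequality, the mean of the first $jw_0$ rewards is at distance at least $\delta/8$ from $\mu$ with probability at most $2e^{-2j}$. In case (i), this event is necessary for passing the $j$th comparison. In case (ii), it is necessary for returning False there. The claims follow from $\sum_{j\ge1}2e^{-2j}<1/3$ and $2e^{-2w/w_0}\le1/(2T^2)$. ∎

**Proof of Lemma 2.** Draw one period of each sequence with independent uniform entries. Fix a starting position and a set $U$ of size $s$, and put $\theta=s/(2n)$.

The first $n$ entries read from a sequence are independent. Extend them by fresh uniform entries, which leaves $\min(Y,n)$ unchanged. The spacings $\xi_1,\xi_2,\dots$ between visits to $U$ are geometric with parameter $\theta$. The expectation of $\min(Y,n)$ over the coins is at most

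$$Z=\sum_{r\ge1}2^{1-r}\xi_r .$$

Each $\theta\xi_r$ is stochastically dominated by $1$ plus a standard exponential variable, so $\mathbb Ee^{\theta\xi_r/2}\le2e^{1/2}<4$. Since $Z/2$ is a convex combination of the $\xi_r$, Jensen's inequality gives $\mathbb Ee^{\theta Z/4}\le4$.

Put $x_s=s\log(e/\theta)$. By Markov's inequality, the average of the $N$ independent copies of $Z$ exceeds

$$\frac4\theta\Big(\log4+\frac{3x_s}N\Big)=\frac{4\log4}\theta+\frac{24n}N\log\frac e\theta \tag{1}$$

with probability at most $e^{-3x_s}$.

There are at most $e^{x_s}$ sets of size $s$, and $x_s\ge x_1=\log(2en)$. Summing over sets, the $2n$ sizes and the $n$ starting positions bounds the failure probability by $2n^2(2en)^{-2}<1$. Hence some table obeys the bound (1) in all cases. Finally, $\log(e/\theta)\le\log\kappa+1/(\kappa\theta)$, so (1) is at most $30/\theta+24\kappa\log\kappa$. ∎

For the next two lemmas, fix at most $M-1$ sets $S_1,S_2,\dots$, each meeting $H$. The quantity $p_\ell(S_i)$ is evaluated before the update with $S_i$. Level $\ell$ is called *ready* for change $i$ if $p_\ell(S_i)\ge1/(4h)$.

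**Lemma 3.** Let $h\ge2$. Level $\ell$ fails to be ready for at most $(A2^\ell)^h$ changes. Moreover, the numbers $e_i=\big(\min\{n_0,1/p_0(S_i)\}-4h\big)_+$ satisfy $\sum_ie_i\le12hn_0$.

*Proof.* Suppose the current block contains $H$, and choose $h$ distinct cells that cover $H$. Each doubling doubles at least one of their weights, and multiplies the total weight by less than $1+1/(4h)$. After $d$ doublings, the AM–GM inequality gives

$$h2^{d/h}\le n_\ell e^{d/(4h)}.$$

Hence $d\le3h\log(n_\ell/h)$. If the loop condition held after $Q_\ell$ doublings, one more doubling would contradict this bound. So a block containing $H$ is never left, and no block is used twice.

Every change for which the level is not ready causes a doubling or a move. The number of such changes is therefore at most

$$(Q_\ell+1)\binom{h2^\ell}{h}\le(1+3hb)(e2^\ell)^h=(A2^\ell)^h .$$

The only block of level $0$ contains $H$. Let change $i$ cause $d_i$ doublings there, and put $\bar d=\log_2(n_0/h)$. Then $\sum_id_i\le3h\bar d$. A doubling at most doubles the weight fraction of $S_i$, so $1/p_0(S_i)\le4h2^{d_i}$.

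If $\bar d=0$, every $e_i$ is zero. Otherwise, convexity gives

$$\min\{n_0,1/p_0(S_i)\}\le4h\,2^{\min(d_i,\bar d)}\le4h+4n_0d_i/\bar d .$$

Summing over $i$ finishes the proof. ∎

**Lemma 4.** For each $i$, run the schedule of phase $i$ from a slot that does not depend on the seed. Suppose that, given the seed, probes of arms in $S_i$ raise alarms independently, each with probability at least $1/2$. Let $J_i$ be the number of slots up to and including the first alarm. Then

$$\sum_i\mathbb EJ_i\le C\min\{W_+,MK\},\qquad \mathbb P(J_i>32K\log T)\le T^{-2}.$$

*Proof.* Couple these probes with independent fair coins so that a head implies an alarm. Some arm of $S_i$ is probed in every $8K$ consecutive slots. This gives $\mathbb EJ_i\le16K$. It also gives the tail bound, since $\lceil2\log_2T\rceil\le4\log T$. It remains to prove the bound $CW_+$.

If $h=1$, the set $V_{i+1}=V_i\cap S_i$ is nonempty. The cycle through $V_i$ visits it at least once in every $1+|V_i|-|V_{i+1}|$ slots. The sum telescopes, giving $\sum_i\mathbb EJ_i\le2(M+K)$.

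Now let $h\ge2$. Consider a level whose block meets $S_i$, and omit the index $\ell$. Each of its streams receives one slot in every $2P$.

The cyclic stream produces a head within an expected $4Pu=4Pmn$ slots, for every seed. For the table stream, let $U$ be the set of list positions whose cell meets $S_i$. Then $|U|\ge np(S_i)$. Let $Y$ be the waiting time for $U$, counted from the first entry that is read in full. This stream produces a head within $2Pm(Y+1)\le4PmY$ slots.

Use the table stream when $Y\le n$, and the cyclic stream, whose coins are independent of $Y$, otherwise. Lemma 2 gives

$$\mathbb EJ_i\le4Pm\,\mathbb E\min(Y,n)\le4Pm\min\Big\{n,\ \frac{60}{p(S_i)}+24\kappa\log\kappa\Big\}. \tag{2}$$

By the definition of $n$, one has $mh\le h+u/N$. Also $m\kappa\log\kappa\le2(u/N)\log h$, because either $\kappa=1$ or $\kappa\le\min(h,2n/N)$. Put

$$v_\ell=\min\{u_\ell,\ h+u_\ell\log(2h)/N\}.$$

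Then (2) yields $\mathbb EJ_i\le CP_\ell v_\ell$ whenever level $\ell$ is ready. Applied to level $0$, it yields $\mathbb EJ_i\le C(v_0+m_0e_i)$ for every change.

Charge each change to the largest ready level, or to level $0$ if none is ready. For $r\ge1$, a change charged to level $\ell^*-r$ finds level $\ell^*-r+1$ not ready. By Lemma 3 and the choice of $\ell^*$, the number of such changes is at most

$$M2^{-h(r-1)}\le4^{1-r}M.$$

The bound $4^{1-r}M$ also holds for $r=0$. In addition, $P_{\ell^*-r}\le8(r+1)^2$ and $v_{\ell^*-r}\le2^rv_{\ell^*}$. Therefore

$$\sum_i\mathbb EJ_i\le CMv_{\ell^*}\sum_{r\ge0}(r+1)^22^{-r}+Cm_0\sum_ie_i\le C(Mv_{\ell^*}+hK).$$

If $\ell^*=\bar\ell$, then $v_{\ell^*}\le u_{\ell^*}=h$. Otherwise $(A2^{\ell^*+1})^h>M$, so $u_{\ell^*}\le4AKM^{-1/h}$. In both cases,

$$Mv_{\ell^*}\le hM+4A\min\{1,\log(2h)/N\}\,KM^{1-1/h}.$$

Since $A\le3e(1+b)^{1/h}$, the lemma follows. ∎

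**Completion of the proof.** Generate the rewards from independent stocks drawn in advance. Each segment has one stock for its first survey, one for UCB1, and one for each slot's probe. The survey means $z^i_k$ are then defined for all segments and are independent of the seed.

Let $\mathcal E$ be the event that $|z^i_k-\mu^i_k|\le\delta/8$ for all $i,k$. There are at most $T$ such pairs, so Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le1/(2T)$.

Condition on survey means for which $\mathcal E$ holds. By Assumption 1(b), each $S_i$ meets $H$. Every $k\in S_i$ satisfies $|\mu^{i+1}_k-z^i_k|\ge5\delta/8$, so Lemma 1(ii) applies to it. Define $J_i$ starting from the first slot that begins after $\nu_i$, using the stocks of segment $i+1$ as though that segment never ended. Lemma 4 applies to these variables.

Call the run *good* if the following three conditions hold.

1. The event $\mathcal E$ occurs.
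2. Every $J_i$ is at most $32K\log T$.
3. No probe of a phase $i$ raises an alarm while lying entirely in segment $i$.

As long as no condition has failed, the $i$th alarm occurs after $\nu_i$ and no later than $\nu_i+g(J_i+1)$. Since $g(J_i+1)+Kw\le34gK\log T\le L$, the next survey lies in segment $i+1$. By induction, phases and segments correspond until the first failure. A union bound over the first failure, using Lemmas 1(i) and 4, shows that the run is good with probability at least $1-2/T$. The other runs contribute at most $2$ to the regret.

On a good run, every step is of one of four kinds.

- UCB1 steps of phase $i$ within segment $i$. These form an initial part of a $T$-step UCB1 run, so they cost at most $\tilde C_i$ in expectation.
- Steps from the start of the slot containing $\nu_i$ to the $i$th alarm. There are at most $g(J_i+1)$ of them, and Lemma 4 gives term (c).
- Steps of the remaining probes. Each such probe lies in the segment of its phase, so Lemma 1(i) gives term (b).
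- Survey steps, of which there are at most $MKw$.

This proves the first bound. For the stated choice of $g$, term (b) is $O(\delta^{-1}\sqrt{W_+T}+w)$. Term (c) is $O(MKw)$ if $g=w$, and $O(\delta^{-1}\sqrt{W_+T})$ otherwise. ∎

### Proof of Theorem 2

All rewards are deterministic. One *safe* arm always pays $1/2$. The other $a=K-1$ *risky* arms pay $1/4$ by default.

Use $q\le\lfloor(M-1)/2\rfloor$ episodes of $3B$ steps, where $B=\lfloor T/(3q)\rfloor\ge L$. For an integer $D\in[1,B]$, mark $\lfloor B/D\rfloor\ge B/(2D)$ disjoint *windows* of length $D$ in the middle third of each episode.

In each episode, either nothing changes or a nonempty set of risky arms is *raised* to $3/4$. The raise lasts from the start of a window to the end of the episode, or to time $T$ in the last episode. Assumption 1(a) and the gap condition then hold. Assumption 1(b) holds provided that some $h$ arms meet every raised set.

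The episodes are fixed one after another by simulating the policy. The resulting instance depends on the policy but not on its realized seed. Later choices do not affect earlier regret, so the bounds for the episodes add up.

**The term $h(K+M)$.** Let the policy be arbitrary. Fix a set $\mathcal A$ of risky arms and put $D=\lfloor\sqrt{|\mathcal A|B}/2\rfloor$. Simulate the next episode with no change.

If the expected number of risky pulls is at least $D$, make no change. The regret in the episode is at least $D/4$.

Otherwise, some arm of $\mathcal A$ is pulled in some window with probability at most $2D^2/(|\mathcal A|B)\le1/2$. Raise that arm at that window. The run agrees with the simulation until the raised arm is pulled. Thus, with probability at least $1/2$, every step of the window costs at least $1/4$.

In either case the episode costs at least $D/8$, and the total is at least $c\sqrt{q|\mathcal A|T}$. Two choices are admissible:

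- $|\mathcal A|=\min(h,a)$ and $q=\lfloor(M-1)/2\rfloor$, giving $c\sqrt{hMT}$;
- $|\mathcal A|=a$ and $q=\min(h,\lfloor(M-1)/2\rfloor)$, giving $c\sqrt{hKT}$.

In both, at most $h$ arms are ever raised.

**The term involving $N$.** Let the policy have $N$ seeds, and take $q=\lfloor(M-1)/2\rfloor$. Put

$$x_0=\Big\lfloor\min\Big\{\frac N{16},\ \log_{16}\frac h{2\log M}\Big\}\Big\rfloor,\qquad x=\begin{cases}x_0,&x_0\ge1,\\ M^{-1/h},&x_0<1.\end{cases}$$

If $x_0\ge1$, then $x_0\ge c\Lambda_-$. If $x_0<1$, then $\Lambda_-\le16$. Hence $x\ge c\Lambda_-M^{-1/h}$ in both cases, and it suffices to force regret $c\sqrt{xKMT/N}$. When $xa<N$, this follows from the previous part. Otherwise, set

$$D=\big\lfloor\sqrt{xaB/(2N)}\big\rfloor\in[1,B].$$

Simulate the next episode with no change under each seed. Call a seed *light* if it makes at most $D$ risky pulls. If at least half of the seeds are not light, make no change. This costs at least $D/8$.

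Otherwise, choose a window in which the light seeds together make at most $2ND^2/B\le xa$ risky pulls. Select a set $F$ of at least $N/4$ light seeds as described next, and raise every risky arm that no seed of $F$ pulls in this window. Let $\varphi$ be the fraction of risky arms raised.

*Case $x_0<1$.* Let $F$ consist of all light seeds. Then $1-\varphi\le x=M^{-1/h}$.

*Case $x_0\ge1$.* Here an averaging argument is used, as in lower bounds for dispersers [18]. At least half of the risky arms are pulled in the window by at most $2x\le N/8$ light seeds. Fix $N/2$ light seeds and choose $F$ uniformly among their subsets of size $N/4$. Each of those arms is left unpulled by $F$ with probability at least

$$\prod_{j=0}^{2x-1}\frac{N/4-j}{N/2-j}\ge16^{-x}.$$

So some $F$ has $\varphi\ge16^{-x}/2\ge(\log M)/h$.

In both cases $(1-\varphi)^h\le1/M$. Under each seed of $F$, the policy repeats its simulated actions throughout the window and pulls no raised arm. The episode therefore costs at least $D/16$. The total regret is at least

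$$qD/16\ge c\sqrt{xKMT/N}.$$

Finally, draw $h$ risky arms independently and uniformly. They miss any given raised set with probability at most $1/M$, and there are fewer than $M$ raised sets. Some choice of at most $h$ arms therefore meets them all, so Assumption 1(b) holds. ∎

### Proof of Corollary 1

The range of $L$ forces $\sqrt{T/M}\ge2C_0K\log T$. Since $W_+\ge M$, the tuned slot length satisfies $g\le C\sqrt{T/M}$. Both theorems therefore apply when $C_0$ is large enough. Moreover,

$$\sum_i\tilde C_i+MKw=O(MK\log T)=O(\sqrt{MT}).$$

Hence $c\sqrt{W_-T}\le\mathcal R^*_b\le C\sqrt{W_+T}$.

(i) For $b=0$, both $\Lambda_\pm$ are $\Theta(1)$. The term $hK$ is absorbed because $hM^{1/h}\le3M$ for $1\le h\le M$.

(ii) Necessity follows from $\Lambda_-\ge1$. For sufficiency, note that $b_0\le\log_2M$. The stated $b$ thus gives $\Lambda_+\le(1+b)\log2M=O(\log^22M)$ and $N\ge2^{b_0}\log^22M$. It follows that $W_+=O(V)$.

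(iii) Here $h/\log M\ge\sqrt h$, so $\Lambda_-=\Theta(\min\{N,\log2h\})$. If $N\le M^2$, then $(1+b)^{1/h}=O(1)$, and $\Lambda_+$ has the same order. If $N>M^2$, the last term of $W_+$ is at most $K\log(2h)(1+b)/\sqrt N=O(hK)$. ∎

## CONCLUSION

For well-separated segments with constant gaps and change amplitudes, what is proved is:

1. Deterministic policies have minimax regret $\Theta(\sqrt{(KM^{1-1/h}+hM)T})$.
2. Randomization gains at most a constant factor under either printed form of the M-UCB assumption. When $M=K$, it gains a factor of order $K^{1/4}$ with two sentinels, and $\sqrt{K/\log K}$ with $\lceil\log K\rceil$ sentinels.
3. Between the deterministic and fully randomized rates, regret of order $\sqrt{VT}$ takes $\log_2(KM^{1-1/h}/V)+O(\log\log M)$ random bits, independently of the horizon.
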